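\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ea}{\mathsf{a}}
\newcommand{\ed}{\mathsf{d}}
\newcommand{\emm}{\mathsf{m}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\spn}{span}

\title[Optimal smoothing and the worst-case error of two-level methods]
{Optimal polynomial smoothing and the exact worst-case error of two-level methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

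\begin{document}

\begin{abstract}
We study two-level methods for symmetric positive definite systems whose coarse space satisfies an approximation and stability inequality with given constants. We construct polynomial smoothers, evaluated by a three-term recurrence, for which the smoothing property of Kraus, Vassilevski and Zikatanov holds without a logarithm and with the best constant for the symmetrized smoother. We also find the smallest two-level condition number that a polynomial smoother of given degree can guarantee. The main result is that, with Chebyshev acceleration, the resulting method is exactly optimal in the worst case among all methods that form linear combinations, with arbitrary coefficients, of the results of relaxations and exact coarse solves performed in a prescribed order. After an initial coarse solve, $nJ$ relaxations and $J$ further coarse solves, the minimax relative error in the energy norm is $1/\cosh(J\gamma_n)$, with $\gamma_n$ given in closed form.
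\end{abstract}

\maketitle

\section{Introduction}

Polynomial smoothers allow a two-level method to compensate for a small coarse space by a higher degree; see, for example, \cite{ABHT,BVV,TV}. Let $A$ and $D$ be symmetric positive definite (SPD) matrices with $A\le\lambda D$, and put $X=\lambda^{-1}D^{-1}A$. A polynomial smoother of degree $m$ and its symmetrization are
\begin{equation}\label{eq:R}
R=\lambda^{-1}q(X)D^{-1},\qquad \bar R=2R-RAR,\qquad \deg q\le m .
\end{equation}
One action of $R$ takes $m+1$ \emph{relaxations}, that is, applications of $D^{-1}$ to a residual. Kraus, Vassilevski and Zikatanov \cite[Theorem~4.5]{KVZ} take for $q$ the best uniform approximation to $1/x$ on an interval tied to $m$ and to a parameter $\omega\in(0,2)$. They obtain the smoothing property
\begin{equation}\label{eq:KVZ}
\frac{2-\omega}{2}\,\bar R^{-1}\le R^{-1}\le 2\lambda\frac{\ln^2m}{m^2}\,D+\frac{2}{2-\omega}\,A .
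\end{equation}
From it they deduce uniform two-level convergence for coarse spaces $V_H$ with an approximation and stability property. In algebraic form, this property is
\begin{equation}\label{eq:AS}
\inf_{v_H\in V_H}\|v-v_H\|_{M_\phi}^2\le K\|v\|_A^2\quad\text{for all }v,
\qquad M_\phi=\lambda\sin^2\!\phi\;D+\cos^2\!\phi\;A ,
\end{equation}
with $0<\phi<\pi/2$ and $K>1$. For finite elements, $\phi$ is of the order of the mesh ratio $h/H$. No elliptic regularity is involved.

Estimates of order $m^{-2}$ are known for smoothers based on the smoothed aggregation polynomial \cite{BVV}. The sharpest constants we know of are due to Lottes \cite{Lottes}. With $k=m+1$, he shows that Chebyshev polynomials of the fourth kind give
\begin{equation}\label{eq:Lottes}
\bar R^{-1}\le \frac{3\lambda}{4k(k+1)}\,D+A ,
\end{equation}
and he minimizes the coefficient of $D$ numerically. The same coefficient is minimized over Chebyshev polynomials of the first kind in \cite{DAmbra}, and the division of the work between pre- and post-smoothing is studied in \cite{PF}. These works optimize upper bounds for a given type of cycle. They do not determine the best convergence that \eqref{eq:AS} guarantees, or whether another way of combining relaxations and coarse solves could be faster.

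We answer both questions in terms of the numbers
\begin{equation}\label{eq:const}
s_n=\sin\min\Big\{n\phi,\frac\pi2\Big\},\qquad
\kappa_n=1+\frac{K-1}{s_n^2},\qquad
\gamma_n=2\arsinh\frac{s_n}{\sqrt{K-1}} .
\end{equation}
First, we replace \eqref{eq:KVZ} by $\bar R^{-1}\le s_{2m+2}^{-2}M_\phi$, for a different polynomial, and no polynomial of degree $m$ has a smaller constant (Theorem~\ref{thm:smooth}). Second, the smallest two-level condition number that a polynomial smoother of degree $m$ can guarantee under \eqref{eq:AS} is exactly $\kappa_{2m+2}$ (Theorem~\ref{thm:TG}). For $1\ll m\ll1/\phi$ this improves the bound that follows from \eqref{eq:Lottes} by an asymptotic factor of at least three.

The main result, Theorem~\ref{thm:main}, is not restricted to stationary cycles or to polynomial smoothers. Consider any method that performs an initial coarse solve and then $nJ$ relaxations and $J$ coarse solves, in a prescribed order, and that forms arbitrary linear combinations of the vectors computed so far. Its coefficients may depend on the problem in any way, so conjugate gradient, flexible and deflated iterations are included. We prove that the smallest worst-case relative error of such a method, in the $A$-norm and under \eqref{eq:AS}, is
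\[
1/\cosh(J\gamma_n)
\]
for all positive integers $n$ and $J$, and we give a method that attains it. The lower bounds refer to the algebraic class defined by \eqref{eq:AS}, with exact coarse solves and with $D$ and $V_H$ fixed. A particular finite element problem may be solved faster.

Several of the tools are classical. Our polynomials are of Bernstein--Szeg\H{o} type \cite[\S2.6]{Szego}, and the outer iteration is the Chebyshev method \cite{GV} for a deflated system \cite{Nicolaides}. Tridiagonal matrices on which each step reaches one new unknown are the standard source of lower bounds in optimization \cite[\S2.1]{Nesterov}. For problems with two kinds of operations, counts that are optimal up to constant factors appear in \cite{Scaman,LO,Kovalev}. The ingredient that makes our bounds match exactly is the element matrix of Lemma~\ref{lem:element}.

Section~\ref{sec:poly} introduces the polynomials and their recurrence, and Section~\ref{sec:prop} contains the scalar inequalities they satisfy. In Section~\ref{sec:TL} we state the three theorems, prove the upper bounds, and apply them to elliptic equations. The lower bounds are proved in Section~\ref{sec:lower}. The appendix shows that the polynomial of \cite{KVZ} necessarily loses a logarithm.

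\section{The smoothing polynomials}\label{sec:poly}

We write $\cP_n$ for the real polynomials of degree at most $n$, and $T_j$, $U_j$ for the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$. The construction depends on an integer $n\ge1$, an angle $\psi\in(0,\pi/2)$ with $n\psi\le\pi/2$, and a number $\vartheta\in(0,1]$. Put
\begin{equation}\label{eq:xieta}
s=\sin n\psi,\qquad c=\cos n\psi,\qquad
\xi=\frac{s}{s^2+\vartheta c^2},\qquad \eta=\frac{\vartheta c}{s^2+\vartheta c^2}.
\end{equation}
Then $\xi>0$, $\eta\ge0$, and
\begin{equation}\label{eq:ids}
\xi s+\eta c=1,\qquad \vartheta\xi^2+\eta^2=\frac{\vartheta}{s^2+\vartheta c^2}.
\end{equation}
We map $x\in[0,1]$ to $\theta\in[\psi,\pi/2]$ by $\sin^2\theta=\sin^2\psi+x\cos^2\psi$. The variable
\[
t=\cos2\theta=\cos2\psi-2x\cos^2\psi
\]
is affine in $x$, and
\begin{equation}\label{eq:chi}
\tan^2\psi\,\cot^2\theta=1-\chi_\psi(x),\qquad\text{where}\quad
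\chi_\psi(x)=\frac{x}{\sin^2\psi+x\cos^2\psi}.
\end{equation}

\subsection{Representation and three-term recurrence}
Define
\begin{equation}\label{eq:F}
F(\theta)=\xi\tan\psi\,\cot\theta\,\sin n\theta+\eta\cos n\theta,\qquad g_n(x)=1-F(\theta)^2 .
\end{equation}

\begin{theorem}\label{thm:rec}
We have $g_n\in\cP_n$ and $g_n(0)=0$. If $n=2m+2$, then $F(\theta)=1-xq_m(x)$ with $q_m\in\cP_m$. Moreover $q_m=r_{m+1}$, where
\begin{equation}\label{eq:rec}
\begin{gathered}
r_0=0,\qquad r_1=2\cos^2\psi\,(\xi\tan\psi+\eta),\\
r_{j+1}=2\cos2\psi\;r_j-r_{j-1}+4\cos^2\psi\,(\beta_j-x\,r_j),\qquad
\beta_j=\xi\sin2j\psi+\eta\cos2j\psi .
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
The function $F^2$ is a linear combination of
\[
\cot^2\theta\sin^2n\theta=\frac{(1+t)(1-T_n(t))}{2(1-t)},\quad
\cot\theta\sin2n\theta=(1+t)U_{n-1}(t),\quad
\cos^2n\theta=\frac{1+T_n(t)}2 ,
\]
and each of these is in $\cP_n$. The point $x=0$ corresponds to $\theta=\psi$, and $F(\psi)=1$ by \eqref{eq:ids}.

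Next let
\[
p_j(x)=\xi\tan\psi\cot\theta\sin2j\theta+\eta\cos2j\theta
=\xi\tan\psi\,(1+t)U_{j-1}(t)+\eta T_j(t).
\]
Then $p_j\in\cP_j$, $p_j(0)=\beta_j$ and $p_{j+1}=2tp_j-p_{j-1}$. In particular $\beta_{j+1}=2\cos2\psi\,\beta_j-\beta_{j-1}$. Substituting $p_j=\beta_j-xr_j$ gives \eqref{eq:rec}. For $n=2m+2$ we have $p_{m+1}=F$ and $\beta_{m+1}=1$.
\end{proof}

\subsection{Algorithm for applying the smoother}
With the argument $X$ in place of $x$, the recurrence \eqref{eq:rec} becomes a defect correction scheme with $m+1$ relaxations.

\begin{algorithm}[Action of $R=\lambda^{-1}q_m(X)D^{-1}$ on a vector $r$]\label{alg:R}\hfill
\begin{enumerate}
\item Set $v_0=0$ and $v_1=2\cos^2\psi\,(\xi\tan\psi+\eta)\,\lambda^{-1}D^{-1}r$.
\item For $j=1,\dots,m$, set
\[
v_{j+1}=2\cos2\psi\;v_j-v_{j-1}+4\cos^2\psi\;\lambda^{-1}D^{-1}(\beta_jr-Av_j).
\]
\item Return $Rr=v_{m+1}$.
\end{enumerate}
\end{algorithm}

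For $\psi=\pi/(2n)$ we have $\xi=1$ and $\eta=0$, so the polynomial then depends on its degree alone.

\section{Properties of the polynomials}\label{sec:prop}

The first lemma is the scalar form of the smoothing property.

\begin{lemma}\label{lem:env}
Let $\psi\le\phi<\pi/2$. For $x\in[0,1]$,
\begin{equation}\label{eq:env}
0\le 1-g_n(x)\le \xi^2\big(1-\chi_\phi(x)\big)+\eta^2 .
\end{equation}
If $\vartheta=1$, this gives $g_n(x)\ge s^2\chi_\phi(x)$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
F(\theta)^2\le\xi^2\tan^2\psi\cot^2\theta+\eta^2=\xi^2\big(1-\chi_\psi(x)\big)+\eta^2 .
\]
The denominator of $\chi_\psi$ equals $x+(1-x)\sin^2\psi$, so $\chi_\psi\ge\chi_\phi$. For $\vartheta=1$ we have $\xi=s$ and $\eta=c$.
\end{proof}

For $\vartheta<1$ the right side of \eqref{eq:env} may exceed one near $x=0$. The next lemma shows that the smoother is nevertheless convergent.

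\begin{lemma}\label{lem:pos}
We have $g_n(x)>0$ for all $x\in(0,1]$.
\end{lemma}

\begin{proof}
Let $\theta_*=\pi/(2n)$. On $[\psi,\theta_*]$ the quotient $\sin n\theta/\sin\theta$ is nonincreasing, since $n\cot n\theta\le\cot\theta$ there. Hence $\cot\theta\sin n\theta$ and $\cos n\theta$ are nonnegative and strictly decreasing on this interval. It follows that $0\le F<1$ on $(\psi,\theta_*]$, and also that $\tan\psi\cot\theta_*\le s$. For $\theta>\theta_*$ we therefore get
\[
F(\theta)^2\le\xi^2\tan^2\psi\cot^2\theta+\eta^2<\xi^2s^2+\eta^2
=\frac{s^4+\vartheta^2c^2}{(s^2+\vartheta c^2)^2}\le1 .
\]
The last step holds because the denominator exceeds the numerator by $\vartheta(2-\vartheta)s^2c^2$.
\end{proof}

\section{An application to two-level methods}\label{sec:TL}

We consider the system $Au=f$ on $V=\mathbb{R}^N$ with a coarse space $V_H=\operatorname{range}(P)\ne V$, where $P$ has full column rank. Put
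\[
A_H=P^TAP,\qquad S=PA_H^{-1}P^T,\qquad \Pi=I-SA,\qquad W=\operatorname{range}(\Pi).
\]
(If $V_H=\{0\}$, then $S=0$.) Thus $\Pi$ is the $A$-orthogonal projection onto the $A$-orthogonal complement $W$ of $V_H$. The operator $X$ is self-adjoint in $(v,w)_A=w^TAv$, its spectrum lies in $(0,1]$, and $M_\phi^{-1}A=\chi_\phi(X)$.

For $0<\phi<\pi/2$ and $K>1$, let $\cC(\phi,K)$ be the class of triples $(A,D,V_H)$, of any dimension, in which $A$ and $D$ are SPD, $A\le\lambda D$, and \eqref{eq:AS} holds. In this section the polynomials of Section~\ref{sec:poly} are always taken with
\[
\psi=\min\{\phi,\pi/(2n)\},\qquad\text{so that } s=s_n .
\]
From \eqref{eq:const} we have
\begin{equation}\label{eq:gk}
\coth^2\frac{\gamma_n}2=\kappa_n,\qquad \cosh\gamma_n=\frac{\kappa_n+1}{\kappa_n-1}.
\end{equation}

\subsection{Convergence rate estimates}
As in \cite{KVZ}, a coarse correction followed by smoothing has the error operator $E_{TL}=(I-RA)\Pi$, and the associated preconditioner is $B=(I-E_{TL}E_{TL}^*)A^{-1}$, with the adjoint taken in $(\cdot,\cdot)_A$. We set $K_{TG}=(1-\|E_{TL}\|_A^2)^{-1}$, and $K_{TG}=\infty$ if $\|E_{TL}\|_A\ge1$. When it is finite, $K_{TG}$ is the smallest constant in $A\le B^{-1}\le K_{TG}A$. Since $I-\bar RA=(I-RA)^2$, in that case
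\begin{equation}\label{eq:KTG}
K_{TG}^{-1}=\min_{0\ne e\in W}\frac{(\bar RAe,e)_A}{\|e\|_A^2},
\end{equation}
and $K_{TG}$ is finite exactly when this minimum is positive. For the smoother of Algorithm~\ref{alg:R} we have $\bar RA=g_{2m+2}(X)$, so $\bar R$ is SPD by Lemma~\ref{lem:pos}.

\begin{theorem}[Smoothing property]\label{thm:smooth}
Let $0<\phi<\pi/2$, $m\ge0$ and $n=2m+2$.
\begin{enumerate}
\item[(i)] For all SPD matrices $A\le\lambda D$, the smoother of Algorithm~\ref{alg:R} with $\vartheta=1$ satisfies
\begin{equation}\label{eq:smooth}
\tfrac12R^{-1}\le\bar R^{-1}\le\frac{\lambda\sin^2\!\phi\;D+\cos^2\!\phi\;A}{s_n^2}.
\end{equation}
In particular, for $\phi=\pi/(4m+4)$,
\begin{equation}\label{eq:smooth2}
\tfrac12R^{-1}\le\bar R^{-1}\le\frac{\pi^2\lambda}{16(m+1)^2}\,D+A .
\end{equation}
\item[(ii)] Let $q\in\cP_m$ and $C$ be such that, for all SPD matrices $A\le\lambda D$, the matrix $\bar R$ in \eqref{eq:R} is SPD and $\bar R^{-1}\le CM_\phi$. Then $C\ge s_n^{-2}$.
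\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:env} gives $A\bar RA=Ag_n(X)\ge s_n^2A\chi_\phi(X)=s_n^2AM_\phi^{-1}A$. Hence $\bar R\ge s_n^2M_\phi^{-1}$. Also $2R-\bar R=RAR\ge0$. Taking inverses proves (i). Part (ii) is proved in Section~\ref{sec:proofs}.
\end{proof}

The hypothesis \eqref{eq:AS} enters the upper bounds only through a duality argument that goes back to Brandt \cite{Brandt}.

\begin{lemma}\label{lem:dual}
For a triple in $\cC(\phi,K)$ and $e\in W$ we have $(\chi_\phi(X)e,e)_A\ge\|e\|_A^2/K$. Consequently, if $\bar R$ is SPD and $\bar R^{-1}\le CM_\phi$, then $K_{TG}\le CK$.
\end{lemma}

\begin{proof}
Let $v_H$ attain the infimum in \eqref{eq:AS} for $v=e$. Then
\[
\|e\|_A^2=(e-v_H)^TAe\le\|e-v_H\|_{M_\phi}\|Ae\|_{M_\phi^{-1}}\le\sqrt K\,\|e\|_A\|Ae\|_{M_\phi^{-1}},
\]
and $\|Ae\|^2_{M_\phi^{-1}}=(\chi_\phi(X)e,e)_A$. The second claim follows from \eqref{eq:KTG}.
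\end{proof}

Theorem~\ref{thm:smooth} thus gives $K_{TG}\le K/s_n^2$, with a smoother that does not depend on $K$. To reach the optimal constant we adapt $\vartheta$ to $K$.

\begin{lemma}\label{lem:spec}
Let $n\ge1$ and $\vartheta=1-1/K$. For a triple in $\cC(\phi,K)$ and $e\in W$,
\[
\kappa_n^{-1}\|e\|_A^2\le(g_n(X)e,e)_A\le\|e\|_A^2 .
\]
\end{lemma}

\begin{proof}
Let $\|e\|_A=1$. Lemma~\ref{lem:dual} says that $1-(\chi_\phi(X)e,e)_A\le\vartheta$. By \eqref{eq:env} and \eqref{eq:ids},
\[
0\le1-(g_n(X)e,e)_A\le\vartheta\xi^2+\eta^2=\frac{\vartheta}{s^2+\vartheta c^2}
=\frac{K-1}{K-1+s^2}=1-\frac1{\kappa_n}. \qedhere
\]
\end{proof}

\begin{theorem}[Two-level estimate]\label{thm:TG}
Let $0<\phi<\pi/2$, $K>1$, $m\ge0$ and $n=2m+2$.
\begin{enumerate}
\item[(i)] For every triple in $\cC(\phi,K)$, the smoother of Algorithm~\ref{alg:R} with $\vartheta=1-1/K$ gives
\[
K_{TG}\le\kappa_n=1+\frac{K-1}{\sin^2\min\{2(m+1)\phi,\pi/2\}} .
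\]
\item[(ii)] For every $\varepsilon>0$ there is a triple in $\cC(\phi,K)$ on which every polynomial smoother of degree at most $m$ has $K_{TG}\ge\kappa_n-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:KTG} and Lemma~\ref{lem:spec}. Part (ii) is proved in Section~\ref{sec:proofs}.
\end{proof}

\begin{remark}\label{rem:compare}
Let $k=m+1$. By Lemma~\ref{lem:dual}, inequality \eqref{eq:Lottes} gives
\[
K_{TG}\le K\max\Big\{\frac1{\cos^2\phi},\ \frac{3}{4k(k+1)\sin^2\phi}\Big\}.
\]
As $k\to\infty$ and $k\phi\to0$ with $K$ fixed, this bound is asymptotic to $3K/(2k\phi)^2$, whereas $\kappa_{2k}\sim(K-1)/(2k\phi)^2$.

The optimized smoothers of \cite{Lottes} correspond to one point of the family \eqref{eq:smooth}. For $\phi_k=\pi/(4k+2)$ we have $s_{2k}=\cos\phi_k$, and \eqref{eq:smooth} reads $\bar R^{-1}\le\lambda\tan^2\!\phi_k\,D+A$. Since $\cot^2\phi_k\ge\phi_k^{-2}-2/3$, this contains the bound in \cite[Conjecture~3.5]{Lottes}. Using it in place of \eqref{eq:Lottes} only lowers the factor $3$ above to $\pi^2/4$.
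\end{remark}

\subsection{Accelerated iterations and the minimax error}
We now drop all assumptions on the form of the cycle. Take the initial guess to be zero, which is no restriction. A method maintains a subspace $\cK\subset V$, initially $\{0\}$, and enlarges it by two operations:
\begin{align*}
\text{relaxation:}&\qquad \cK\ \leftarrow\ \cK+D^{-1}\big(\spn\{f\}+A\cK\big),\\
\text{coarse solve:}&\qquad \cK\ \leftarrow\ \cK+S\big(\spn\{f\}+A\cK\big).
\end{align*}
Each operation is allowed to act on all available residuals at once, which only strengthens the lower bound.

A \emph{schedule} is a tuple $(n_1,\dots,n_J)$ of positive integers. It stands for an initial coarse solve and $J$ cycles, of which the $j$th consists of $n_j$ relaxations followed by a coarse solve. Two consecutive coarse solves give the same space as one, and omitting an operation cannot enlarge $\cK$. So every prescribed sequence of operations is covered by a schedule.

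The method may return any vector of the final space $\cK$. This includes multiplicative and additive cycles, smoothers that change from cycle to cycle, and inner or outer Krylov iterations. The worst-case relative error of any method with a given schedule is at least
\[
\cE(n_1,\dots,n_J)=\sup_{(A,D,V_H)\in\cC(\phi,K)}\ \sup_{f\ne0}\ \min_{v\in\cK}\frac{\|u-v\|_A}{\|u\|_A}.
\]

The following method has the schedule $(n,\dots,n)$.

\begin{algorithm}\label{alg:acc}
Let $\vartheta=1-1/K$ and $c_j=\cosh(j\gamma_n)$. For $w\in V$ define $Z(w)$ by
\[
y=w+g_n(X)A^{-1}(f-Aw),\qquad z=y+S(f-Ay),\qquad
Z(w)=\frac{2\kappa_nz-(\kappa_n-1)w}{\kappa_n+1}.
\]
Set $u_0=Sf$, $u_1=Z(u_0)$, and
\[
c_{j+1}u_{j+1}=2c_1c_jZ(u_j)-c_{j-1}u_{j-1},\qquad j=1,\dots,J-1 .
\]
\end{algorithm}

Since $g_n(0)=0$, the matrix $g_n(X)A^{-1}$ is a polynomial of degree at most $n-1$ in $X$ times $D^{-1}$. Computing $y$ therefore takes $n$ relaxations. For even $n$ it amounts to two smoothing steps with Algorithm~\ref{alg:R}.

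\begin{theorem}[Exact minimax error]\label{thm:main}
Let $0<\phi<\pi/2$ and $K>1$.
\begin{enumerate}
\item[(i)] For all integers $n,J\ge1$, every triple in $\cC(\phi,K)$ and every $f$, Algorithm~\ref{alg:acc} gives
\[
\|u-u_J\|_A\le\frac{\|u\|_A}{\cosh(J\gamma_n)} .
\]
\item[(ii)] For every schedule, with $L=n_1+\dots+n_J$,
\[
\cE(n_1,\dots,n_J)\ \ge\ \frac1{\cosh(\gamma_{n_1}+\dots+\gamma_{n_J})}\ \ge\ \frac1{\cosh(J\gamma_{L/J})},
\]
where \eqref{eq:const} defines $\gamma_n$ also for real $n>0$. This remains true if the class is restricted to tridiagonal $A$ and diagonal $D$.
\end{enumerate}
Consequently,
\[
\min_{n_1+\dots+n_J=nJ}\cE(n_1,\dots,n_J)=\cE(n,\dots,n)=\frac1{\cosh(J\gamma_n)} .
\]
\end{theorem}

\begin{proof}
Let $G$ be the restriction of $\Pi g_n(X)$ to $W$. It is self-adjoint in $(\cdot,\cdot)_A$, with spectrum in $[1/\kappa_n,1]$ by Lemma~\ref{lem:spec}. If $e=u-w\in W$, then $u-z=(I-G)e$, and so
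\[
u-Z(w)=Ye,\qquad Y=I-\frac{2\kappa_n}{\kappa_n+1}\,G .
\]
By \eqref{eq:gk}, the spectrum of $c_1Y$ lies in $[-1,1]$. We have $u-u_0=\Pi u\in W$ and $c_{j+1}=2c_1c_j-c_{j-1}$. Induction then gives $c_j(u-u_j)=T_j(c_1Y)\Pi u$, which proves (i). Part (ii) is proved in Section~\ref{sec:proofs}.
\end{proof}

In particular, once $n\ge\pi/(2\phi)$, further relaxations within a cycle do not reduce the worst-case error. The theorem also identifies the best use of a given amount of work.

\begin{corollary}
Suppose a relaxation costs $1$ and a coarse solve costs $w>0$, and let $n_*$ maximize $\gamma_n/(n+w)$ over the positive integers. Every schedule of cost $Q=\sum_j(n_j+w)$ satisfies
\[
\cE(n_1,\dots,n_J)\ge1\Big/\cosh\frac{Q\,\gamma_{n_*}}{n_*+w},
\]
with equality for the schedules $(n_*,\dots,n_*)$.
\end{corollary}

\begin{proof}
The maximum exists because $\gamma_n$ is bounded. Sum $\gamma_{n_j}\le(n_j+w)\gamma_{n_*}/(n_*+w)$ over $j$ and apply Theorem~\ref{thm:main}.
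\end{proof}

\subsection{Two-level method for a discretized PDE}
We take the setting of \cite[\S4.2]{KVZ}. Here $A$ is the stiffness matrix of $-\nabla\cdot(\alpha\nabla u)$ for piecewise linear elements on a mesh of size $h$ that resolves the piecewise constant coefficient $\alpha$, and $D$ is its diagonal. We identify functions with their nodal vectors and write $\|v\|_{0,\alpha}^2=\int\alpha v^2$. Two inequalities are assumed there, with constants independent of the variation of $\alpha$:
\begin{equation}\label{eq:pde}
\|v\|_D^2\le c_Mh^{-2}\|v\|_{0,\alpha}^2,\qquad
\inf_{v_H\in V_H}\big(H^{-2}\|v-v_H\|_{0,\alpha}^2+\|v-v_H\|_A^2\big)\le c_{as}\|v\|_A^2 .
\end{equation}
The first is an inverse inequality. Coarse spaces that satisfy the second are discussed in \cite{KVZ}. Define
\[
\tan\phi=\frac{h}{H\sqrt{c_M\lambda}},\qquad K=c_{as}\cos^2\phi ,
\]
and enlarge $c_{as}$, if necessary, so that $K>1$.

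\begin{theorem}
Under \eqref{eq:pde}, the triple $(A,D,V_H)$ belongs to $\cC(\phi,K)$, so Theorems~\ref{thm:TG}(i) and \ref{thm:main}(i) apply. Moreover, the smoother in \eqref{eq:smooth2}, whose polynomial depends only on $m$, gives
\[
K_{TG}\le c_{as}\max\Big\{1,\ \frac{\pi^2c_M\lambda}{16(m+1)^2}\Big(\frac Hh\Big)^2\Big\}.
\]
\end{theorem}

\begin{proof}
We have $M_\phi=\cos^2\phi\,\big(c_M^{-1}(h/H)^2D+A\big)$, so \eqref{eq:pde} implies \eqref{eq:AS}. The right side of \eqref{eq:smooth2} is at most $M_\phi/\cos^2\phi$ times the maximum in the statement. Now apply Lemma~\ref{lem:dual}.
\end{proof}

Thus $K_{TG}\le c_{as}$ as soon as $m+1\ge\frac\pi4\sqrt{c_M\lambda}\,H/h$. The corresponding result in \cite[Theorem~4.6]{KVZ} uses a degree of order $(H/h)\ln(H/h)$.

\section{Choice of matrices and coarse spaces in the worst case}\label{sec:lower}

We assemble a one-dimensional chain with one element for each cycle. The element for a cycle of $n$ relaxations has $n+1$ nodes, and the coarse space consists of the vectors that vanish at the ends of all elements. Throughout, $0<\phi<\pi/2$ and $K>1$ are fixed.

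\subsection{The element}
For a quadratic form $\mathsf{b}$ on vectors $v=(v_0,\dots,v_n)$, let $\mathsf{b}^\flat(y,z)$ be its infimum over all $v$ with $v_0=y+z$ and $v_n=y-z$.

\begin{lemma}\label{lem:element}
Let $n\ge1$ and $\varepsilon>0$. There are a number $\gamma>0$ with $|\gamma-\gamma_n|<\varepsilon$ and positive definite forms $\ea\le\ed$ on $\mathbb{R}^{n+1}$, with $\ea$ tridiagonal and $\ed$ diagonal, such that
\begin{align}
\ea^\flat(y,z)&=2\tanh(\gamma/2)\,y^2+2\coth(\gamma/2)\,z^2,\label{eq:el1}\\
\emm^\flat(y,z)&\le K\,\ea^\flat(y,z),\qquad\text{where }\ \emm=\sin^2\!\phi\;\ed+\cos^2\!\phi\;\ea .\label{eq:el2}
\end{align}
If $n\phi<\pi/2$, one can take $\gamma=\gamma_n$.
\end{lemma}

\begin{proof}
Let $0<\psi<\pi/(2n)$ and $K'>1$, both to be chosen below. Put
\[
\tau=\frac{K'}{K'-1}\sin2\psi\,\tan n\psi ,
\]
and define
\[
\ed(v)=2\cos^2\psi\sum_{i=1}^n(v_{i-1}^2+v_i^2)+\tau(v_0^2+v_n^2),\qquad
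\ea(v)=\ed(v)-\sum_{i=1}^n(v_{i-1}+v_i)^2 .
\]
Clearly $\ea\le\ed$. The matrix of $\ea$ has $-1$ next to the diagonal. Its diagonal entries are $2\cos2\psi$ at the interior nodes and $\cos2\psi+\tau$ at the two ends.

\emph{Elimination of the interior nodes.} For $n\ge2$ the interior block has the smallest eigenvalue $2\cos2\psi-2\cos(\pi/n)>0$. So the infimum $\ea^\flat(y,z)$ is attained at the solution of the interior equations,
\[
v_i=y\,\frac{\cos(n-2i)\psi}{\cos n\psi}+z\,\frac{\sin(n-2i)\psi}{\sin n\psi}.
\]
This formula is also correct for $n=1$. Applying the first and the last row of the matrix to this vector gives $\sigma_ey+\sigma_oz$ and $\sigma_ey-\sigma_oz$, where
\[
\sigma_e=\tau-\sin2\psi\tan n\psi,\qquad \sigma_o=\tau+\sin2\psi\cot n\psi .
\]
Hence $\ea^\flat(y,z)=2\sigma_ey^2+2\sigma_oz^2$. By the choice of $\tau$,
\begin{equation}\label{eq:sig}
\sigma_e=\frac{\tau}{K'}>0,\qquad
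\sigma_o-\sigma_e=\frac{2\sin2\psi}{\sin2n\psi}>0,\qquad
\frac{\sigma_o}{\sigma_e}=1+\frac{K'-1}{\sin^2n\psi}.
\end{equation}
In particular $\ea$ is positive definite.

\emph{The case $n\phi<\pi/2$.} Take $\psi=\phi$ and $K'=K$, so that $\sigma_o/\sigma_e=\kappa_n$. Then
\[
\emm(v)=\ed(v)-\cos^2\phi\sum_{i=1}^n(v_{i-1}+v_i)^2
=\cos^2\phi\sum_{i=1}^n(v_i-v_{i-1})^2+\tau(v_0^2+v_n^2).
\]
Linear interpolation of the end values gives
\[
\emm^\flat(y,z)\le2\tau y^2+2\Big(\tau+\frac2n\Big)z^2 .
\]
Now $\tau=K\sigma_e$. Also $\sigma_o-\sigma_e\ge2/n$, because $\sin2n\phi\le n\sin2\phi$. Therefore $\tau+2/n\le K\sigma_o$, and \eqref{eq:el2} follows.

\emph{The case $n\phi\ge\pi/2$.} Here $n\ge2$ and $\kappa_n=K$. Take $K'\in(1,K)$. Since $\emm\le\ed$, extension of the end values by zero gives
\[
\emm^\flat(y,z)\le2(2+K'\sigma_e)(y^2+z^2).
\]
As $\psi\uparrow\pi/(2n)$ we have $\sigma_e\to\infty$ and $\sigma_o/\sigma_e\to K'$. So for $\psi$ close to $\pi/(2n)$ we have $2+K'\sigma_e\le K\sigma_e\le K\sigma_o$, which gives \eqref{eq:el2}. Choosing first $K'$ close to $K$ and then $\psi$, we can make $\sigma_o/\sigma_e$ as close to $\kappa_n$ as we wish.

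In both cases, define $\gamma>0$ by $\coth^2(\gamma/2)=\sigma_o/\sigma_e$, and divide $\ea$ and $\ed$ by $\sqrt{\sigma_e\sigma_o}$. This gives \eqref{eq:el1} and preserves \eqref{eq:el2}. The claims about $\gamma$ follow from \eqref{eq:gk}.
\end{proof}

The normalization in \eqref{eq:el1} is chosen so that
\begin{equation}\label{eq:ode}
\ea^\flat(y,z)=\min\Big\{\int_0^\gamma(\zeta'^2+\zeta^2)\ :\ \zeta\in H^1(0,\gamma),\ \zeta(0)=y+z,\ \zeta(\gamma)=y-z\Big\}.
\end{equation}
Indeed, the minimizer is
\[
\zeta(x)=y\,\frac{\cosh(\gamma/2-x)}{\cosh(\gamma/2)}+z\,\frac{\sinh(\gamma/2-x)}{\sinh(\gamma/2)},
\]
and its energy is $\zeta\zeta'\big|_0^\gamma$. Because of \eqref{eq:ode}, the numbers $\gamma$ add up when elements are joined, even if the elements have different sizes.

\subsection{The assembled problem}

\begin{proposition}\label{prop:chain}
Let $(n_1,\dots,n_J)$ be a schedule and $\varepsilon>0$. There are a triple in $\cC(\phi,K)$ with $A$ tridiagonal and $D$ diagonal, a vector $f\ne0$, and a number $\Lambda>0$ with $|\Lambda-\sum_j\gamma_{n_j}|<\varepsilon$, such that every $v$ in the final space $\cK$ satisfies
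\[
\|u-v\|_A\ge\frac{\|u\|_A}{\cosh\Lambda}.
\]
\end{proposition}

\begin{proof}
Let $\ea_j$, $\ed_j$, $\gamma^{(j)}$ be given by Lemma~\ref{lem:element} for $n_j$ and $\varepsilon/J$, and put $\Lambda=\sum_j\gamma^{(j)}$. Let $L_0=0$, $L_j=n_1+\dots+n_j$ and $L=L_J$. On vectors $v=(v_0,\dots,v_L)$ define
\[
v^TAv=\sum_{j=1}^J\ea_j(v_{L_{j-1}},\dots,v_{L_j}),\qquad
\lambda\,v^TDv=\sum_{j=1}^J\ed_j(v_{L_{j-1}},\dots,v_{L_j}).
\]
Let $V_H=\{v: v_{L_0}=\dots=v_{L_J}=0\}$ and $f=(1,0,\dots,0)^T$.

\emph{The triple belongs to $\cC(\phi,K)$.} The matrices are SPD and $A\le\lambda D$. As $v_H$ runs through $V_H$, the vector $v-v_H$ runs through all vectors that agree with $v$ at the nodes $L_j$. The infimum in \eqref{eq:AS} therefore splits into a sum over the elements. By \eqref{eq:el2} it is at most $K\|v\|_A^2$.

\emph{The last node is not reached.} Let $V_i$ be the space of vectors supported in $\{0,\dots,i-1\}$, with $V_0=\{0\}$. If $\cK\subset V_i$, then $\spn\{f\}+A\cK\subset V_{i+1}$. Hence a relaxation leads to $\cK\subset V_{i+1}$.

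The matrix $S$ has zero rows and columns at the nodes $L_j$. On the other nodes it is block diagonal, with one block for the interior of each element. Thus $SV_{L_j+1}\subset V_{L_j}$, and a coarse solve preserves the inclusion $\cK\subset V_{L_j}$. By induction, $\cK\subset V_{L_j}$ after $j$ cycles. So every $v$ in the final space has $v_L=0$.

\emph{The error.} We minimize $\|v\|_A^2$ first over the interior nodes, using \eqref{eq:ode}, and then over the nodes $L_j$ with $j\ge1$. For given $v_0$, the result is the minimum of $\int_0^\Lambda(\zeta'^2+\zeta^2)$ subject to $\zeta(0)=v_0$, which is $v_0^2\tanh\Lambda$. The additional constraint $v_L=0$ becomes $\zeta(\Lambda)=0$, and the minimum is then $v_0^2\coth\Lambda$.

Since $\|u-v\|_A^2=\|u\|_A^2-(2v_0-\|v\|_A^2)$, we obtain
\[
\|u\|_A^2=\max_v\,(2v_0-\|v\|_A^2)=\coth\Lambda,\qquad
\min_{v_L=0}\|u-v\|_A^2=\coth\Lambda-\tanh\Lambda .
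\]
The quotient of the second quantity by the first is $1/\cosh^2\Lambda$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The first inequality follows from Proposition~\ref{prop:chain} as $\varepsilon\to0$. The function $n\mapsto s_n$ is concave on $(0,\infty)$, and $\arsinh$ is increasing and concave on $[0,\infty)$. So $n\mapsto\gamma_n$ is concave, and $\sum_j\gamma_{n_j}\le J\gamma_{L/J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TG}(ii)]
Take the problem of Proposition~\ref{prop:chain} for $J=1$ and $n_1=n=2m+2$. Let $R$ be any polynomial smoother of degree at most $m$. We may assume that $\rho=\|E_{TL}\|_A^2<1$. The operator $E_{TL}^*E_{TL}=\Pi(I-RA)^2\Pi$ has spectrum in $[0,\rho]$.

Let $w_0=Sf$, and let $w_1$ be obtained from $w_0$ by two smoothing steps and a coarse correction. Both vectors lie in $\cK$, and their errors are $\Pi u$ and $E_{TL}^*E_{TL}\Pi u$. Hence $v=(2w_1-\rho w_0)/(2-\rho)$ lies in $\cK$, and
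\[
\|u-v\|_A=\frac{\|(2E_{TL}^*E_{TL}-\rho I)\Pi u\|_A}{2-\rho}\le\frac{\rho}{2-\rho}\|u\|_A .
\]
Proposition~\ref{prop:chain} gives $\rho/(2-\rho)\ge1/\cosh\Lambda$, that is, $\rho\ge1/\cosh^2(\Lambda/2)$. Therefore $K_{TG}\ge\coth^2(\Lambda/2)$. By \eqref{eq:gk}, this number can be made arbitrarily close to $\kappa_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(ii)]
For every $K>1$, Lemma~\ref{lem:dual} gives $K_{TG}\le CK$ on all of $\cC(\phi,K)$. Theorem~\ref{thm:TG}(ii) then gives $C\ge\kappa_n/K$. Let $K\to\infty$.
\end{proof}

\begin{remark}
In the examples above, $A$ is a tridiagonal M-matrix and $\lambda D_{ii}=\sum_j|A_{ij}|$. So $\lambda D$ is the $\ell_1$-Jacobi matrix of \cite{BFKY}. One may also append a diagonal block with $A=\lambda D=I$ on which $f$ and all vectors of $V_H$ vanish. This changes none of the conclusions and makes $\dim V_H/\dim V$ arbitrarily small.
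\end{remark}

\begin{remark}
The example depends on the schedule. It applies to every method that uses at most $n_j$ relaxations in its $j$th cycle. We do not know whether a method that redistributes its relaxations during the computation can do better. Methods that modify $V_H$, for instance by smoothing the prolongation as in \cite{TV}, are also outside the scope of Theorem~\ref{thm:main}.
\end{remark}

\appendix
\section{The polynomial of best approximation to $1/x$}

We show that \eqref{eq:smooth2} could not have been obtained by a finer analysis of the smoother in \cite{KVZ}.

\begin{proposition}
Let $m\ge2$ and $\varkappa>1$, and let $q\in\cP_m$ be the best uniform approximation to $1/x$ on $[1/\varkappa,1]$. Suppose that, for all SPD matrices $A\le\lambda D$, the matrix $\bar R$ in \eqref{eq:R} is SPD and $\bar R^{-1}\le C_0\lambda D+C_1A$. Then $C_0\ge c_*\,m^{-2}\ln m$, where $c_*>0$ is an absolute constant.
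\end{proposition}

\begin{proof}
Let $\delta=(\sqrt\varkappa-1)/(\sqrt\varkappa+1)$, and let $q^{(j)}$ be the best approximation of degree $j$. We use two facts from \cite[Theorem~2.1 and Algorithm~2.5]{KVZ}. First, $|1-q(1)|=\delta^m(\varkappa-1)/2$. Second, $q^{(0)}=(\varkappa+1)/2$, and the differences $\ell_j=q^{(j)}(0)-q^{(j-1)}(0)$ satisfy
\[
\ell_1=\sqrt\varkappa,\qquad \ell_{j+1}=\frac{4\varkappa}{(1+\sqrt\varkappa)^2}+\delta^2\ell_j .
\]
By induction $\ell_j=\sqrt\varkappa$ for all $j$, and so $q(0)=(\varkappa+1)/2+m\sqrt\varkappa$.

Apply the hypothesis to the $1\times1$ matrices $A=x$ and $\lambda D=1$. For $x=1$, positivity of $\bar R$ requires $\delta^m(\varkappa-1)<2$. Since $\ln(1/\delta)\le2/(\sqrt\varkappa-1)$, this gives
\[
(\sqrt\varkappa-1)\ln\frac{\varkappa-1}{2}<2m .
\]
Hence $\sqrt\varkappa=O(m/\ln m)$ and $q(0)=O(m^2/\ln m)$. Letting $x\to0$ in $\bar R^{-1}\le C_0+C_1x$ gives $C_0\ge1/(2q(0))$.
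\end{proof}

\begin{thebibliography}{99}

\bibitem{ABHT} M.~Adams, M.~Brezina, J.~Hu and R.~Tuminaro, \emph{Parallel multigrid smoothing: polynomial versus Gauss--Seidel}, J. Comput. Phys. 188 (2003), 593--610.

\bibitem{BFKY} A.~H. Baker, R.~D. Falgout, T.~V. Kolev and U.~M. Yang, \emph{Multigrid smoothers for ultraparallel computing}, SIAM J. Sci. Comput. 33 (2011), 2864--2887.

\bibitem{Brandt} A.~Brandt, \emph{Algebraic multigrid theory: the symmetric case}, Appl. Math. Comput. 19 (1986), 23--56.

\bibitem{BVV} M.~Brezina, P.~Van\v{e}k and P.~S. Vassilevski, \emph{An improved convergence analysis of smoothed aggregation algebraic multigrid}, Numer. Linear Algebra Appl. 19 (2012), 441--469.

\bibitem{DAmbra} P.~D'Ambra, F.~Durastante, S.~Filippone, S.~Massei and S.~Thomas, \emph{Optimal polynomial smoothers for parallel AMG}, arXiv:2407.09848.

\bibitem{GV} G.~H. Golub and R.~S. Varga, \emph{Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods}, Numer. Math. 3 (1961), 147--168.

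\bibitem{Kovalev} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov and G.~Scutari, \emph{Optimal gradient sliding and its application to distributed optimization under similarity}, arXiv:2205.15136.

\bibitem{KVZ} J.~K. Kraus, P.~S. Vassilevski and L.~T. Zikatanov, \emph{Polynomial of best uniform approximation to $x^{-1}$ and smoothing in two-level methods}, Comput. Methods Appl. Math. 12 (2012), 448--468. Numbering as in arXiv:1002.1859.

\bibitem{LO} G.~Lan and Y.~Ouyang, \emph{Accelerated gradient sliding for structured convex optimization}, arXiv:1609.04905.

\bibitem{Lottes} J.~Lottes, \emph{Optimal polynomial smoothers for multigrid V-cycles}, Numer. Linear Algebra Appl. 30 (2023), e2518. Numbering as in arXiv:2202.08830.

\bibitem{Nesterov} Yu.~Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{Nicolaides} R.~A. Nicolaides, \emph{Deflation of conjugate gradients with applications to boundary value problems}, SIAM J. Numer. Anal. 24 (1987), 355--365.

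\bibitem{PF} M.~Phillips and P.~Fischer, \emph{Optimal Chebyshev smoothers and one-sided V-cycles}, arXiv:2210.03179.

\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee and L.~Massouli\'e, \emph{Optimal algorithms for smooth and strongly convex distributed optimization in networks}, Proc. 34th International Conference on Machine Learning, 2017.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{TV} R.~Tezaur and P.~Van\v{e}k, \emph{Improved convergence bounds for two-level methods with an aggressive coarsening and massive polynomial smoothing}, Electron. Trans. Numer. Anal. 48 (2018), 264--285.

\end{thebibliography}

\end{document}
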